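# Non-iterative extensions of S4 and other modal logics: finite models, counting and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basic Mīmāṃsā deontic logic adds to S4 three axioms without nested operators. We show that every extension of S4 by such *non-iterative* axioms, with arbitrary new operators, has the finite model property, and that the same holds over every cofinal subframe logic containing K4. Finitely axiomatised extensions of S4 of this kind are in coN3EXPTIME, and one of them is complete for this class. For any canonical unimodal base logic, global consequence is decidable in all its finite non-iterative extensions if and only if a counting problem over its frames is decidable. We obtain decidability over all fifteen logics of the modal cube.

## 1 Introduction

Ciabattoni, Freschi, Genco and Lellmann [3] formalised interpretative principles (*nyāyas*) of the Mīmāṃsā school as three axioms over S4. They decided the resulting logic bMDL by a cut-free calculus, and used a finite model to explain a conflict between two Vedic prescriptions. The logic was meant as a first step: prohibitions were left out, and individual authors accept further principles. But every new axiom calls for a new calculus, whose construction involves a saturation step carried out by hand. Which further principles are guaranteed to preserve decidability and finite models?

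The three axioms are *non-iterative*: no operator occurs in the scope of another. By a theorem of Lewis [14], finitely many such axioms always give a decidable logic with the finite model property. This does not cover bMDL, because the S4 axiom $\Box p\to\Box\Box p$ is iterative. Transfer theorems for fusions [11] do not apply, because the axioms mix $\Box$ with obligation. Transitive filtration also fails in general, since it adds successors and a non-iterative axiom can bound their number.

We study the extension $L\oplus A$ of a normal unimodal logic $L$ by non-iterative axioms $A$. These may relate $\Box$ to any number of further operators, which need not be normal or monotone. We prove the following.

1. **Lewis's theorem holds over S4**, and over every cofinal subframe logic $L\supseteq\mathsf{K4}$. For every $A$, the logic $L\oplus A$ has countermodels of doubly exponential size. If $L$ is finitely axiomatisable and $A$ is finite, it is in coN3EXPTIME (Theorem 1).
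2. **Counting is the only obstacle to decidability over a canonical base.** Global consequence is decidable in all finite non-iterative extensions of a canonical $L$ if and only if upper bounds on numbers of successors, together with loops, can be decided over the frames of $L$. One fixed extension by three axioms serves as a test for all the others (Theorem 2).
3. **The triply exponential bound is exact.** Some finite non-iterative extension of bMDL is coN3EXPTIME-complete (Theorem 3). It therefore has no sequent calculus with the subformula property and efficiently recognisable rules.

**Related work.** Surendonk [17] proved canonicity for logics that have only non-iterative axioms. Such logics have since been studied by coalgebraic [5,16] and proof-theoretic [12] methods. Kopnev [10] proves the finite model property for three particular logics with the transitivity axiom. He also reports a gap in Lewis's original proof, on which we do not rely. The method used in [3] comes from [13]. It admits iterative axioms, but needs a suitable rule set for each logic.

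For $A=\emptyset$, the finite model property in Theorem 1 is due to Fine [4] and Zakharyaschev [18], and Lemma 3 is a quantitative version of their selection of maximal points. Graded S4 is a particular non-iterative extension of S4, and its satisfiability problem is NEXPTIME-complete [8]. Lemma 4 follows Ramsey's idea [15] of deciding universal sentences through homogeneous structures, here over Boolean algebras. We know of no earlier decidability theorem that covers arbitrary non-iterative axioms over S4.

## 2 Extending a modal logic by non-iterative principles

Formulae are built from variables, Boolean connectives, $\Box$, and further operators $O$ of any finite arity, possibly $0$. A formula is *non-iterative* if no operator, $\Box$ included, occurs in the scope of an operator. Throughout, $L$ is a normal modal logic in the language of $\Box$ alone, $A$ is a set of non-iterative formulae, and $\Gamma$ is a finite set of formulae.

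**Definition 1.** We write $\Gamma\vdash_{L\oplus A}\varphi$ if $\varphi$ is derivable from $\Gamma$ and substitution instances of $L\cup A$ by modus ponens and replacement of equivalents under all operators.

Necessitation is derivable, so this is *global* consequence. The outer consistency of [3] is the condition $\Gamma\nvdash\bot$. The logic bMDL is $\mathsf{S4}\oplus A$ for the axioms
$$\Box(p\to q)\wedge\mathcal O(p/r)\to\mathcal O(q/r),\qquad \Box(q\to\neg p)\to\neg(\mathcal O(p/r)\wedge\mathcal O(q/r)),$$
$$\Box(q\leftrightarrow r)\wedge\mathcal O(p/q)\to\mathcal O(p/r).$$

A *frame* is a Kripke frame $(W,R)$ together with a set $\nu_O(w)\subseteq\mathcal P(W)^a$ for every world $w$ and every further operator $O$ of arity $a$. The formula $O(\psi_1,\dots,\psi_a)$ holds at $w$ if the tuple of truth sets lies in $\nu_O(w)$. An *$(L,A)$-frame* is a frame that validates $L$ and $A$. A *countermodel* to $\Gamma\vdash\varphi$ is a model on such a frame in which $\Gamma$ holds everywhere and $\varphi$ fails somewhere. By soundness, a countermodel witnesses $\Gamma\nvdash\varphi$.

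### 2.1 From axioms to stars

A non-iterative axiom concerns one world at a time, so we can treat worlds separately. Fix $\Gamma$ and $\varphi$, and let $\Sigma$ be the set of their subformulae. Let $T$ be the set of *types*, that is, subsets of $\Sigma$ that respect the Boolean connectives. Thus $|T|\le2^{|\Sigma|}$.

A *star* is a tuple $(X,x,S,\tau)$ with $x\in X$, $S\subseteq X$ and $\tau:X\to T$. For $\psi\in\Sigma$ put $|\psi|=\{y\in X:\psi\in\tau(y)\}$. A *local structure* on the star consists of a set $\nu_O\subseteq\mathcal P(X)^a$ for each further operator. It gives truth values to non-iterative formulae under valuations in $\mathcal P(X)$, with $x$ as the current world and $S$ as its set of successors.

**Definition 2.** A star is *good* if it has a local structure such that:

1. every axiom in $A$ is true under every valuation;
2. for the modal formulae in $\Sigma$, we have $\Box\psi\in\tau(x)$ iff $S\subseteq|\psi|$, and $O(\psi_1,\dots,\psi_a)\in\tau(x)$ iff $(|\psi_1|,\dots,|\psi_a|)\in\nu_O$.

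If $(W,R)$ is a Kripke frame with a map $\tau:W\to T$, the *star of $w$* is $(W,w,R[w],\tau)$.

**Lemma 1.** *Suppose that $(W,R)$ validates $L$ and that the star of every world is good. If every type in $\tau[W]$ contains $\Gamma$ and some type in $\tau[W]$ omits $\varphi$, then there is a countermodel on $(W,R)$.*

*Proof.* At each world use a local structure witnessing goodness. Make a variable true at $w$ iff it belongs to $\tau(w)$. Condition 1 makes $A$ valid. Condition 2 shows by induction that each $\psi\in\Sigma$ has truth set $|\psi|$. ∎

Suppose that $\Gamma\nvdash\varphi$. The *canonical frame* consists of the maximal consistent sets containing all consequences of $\Gamma$, with $wRv$ iff $\{\theta:\Box\theta\in w\}\subseteq v$. We put $\tau(w)=w\cap\Sigma$. Every realised type contains $\Gamma$, and some realised type omits $\varphi$.

A set of worlds is *definable* if it has the form $\{w:\theta\in w\}$. Two formulae define the same set iff their equivalence follows from $\Gamma$. As usual, $\Box\theta\in w$ iff all successors of $w$ contain $\theta$. The definable sets form a modal algebra validating $L$, and $(W,R)$ is its ultrafilter frame.

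A *morphism* of stars is a map $f:X\to X'$ with $f(x)=x'$, $f[S]=S'$ and $\tau'\circ f=\tau$. It need not be surjective.

**Lemma 2.** *Let $f$ be a morphism of stars. Its target is good in each of the following cases:*

*(a) its source is good;*

*(b) its source is the star of a canonical world $w$, its target is finite, and its fibres are definable.*

*Proof.* The map $f^{-1}$ is a Boolean homomorphism and sends $|\psi|$ to $|\psi|$. Moreover, $x'\in Y$ iff $x\in f^{-1}Y$, and $S'\subseteq Y$ iff $S\subseteq f^{-1}Y$.

For (a), put $(Y_1,\dots,Y_a)\in\nu'_O$ iff $(f^{-1}Y_1,\dots,f^{-1}Y_a)\in\nu_O$. We call $\nu'$ the *image* of $\nu$. A non-iterative formula has the same value under a valuation as under its preimage, so both conditions transfer.

For (b), let $\theta_Y$ define $f^{-1}Y$. Put $(Y_1,\dots,Y_a)\in\nu'_O$ iff $O(\theta_{Y_1},\dots,\theta_{Y_a})\in w$. By replacement of equivalents, this does not depend on the defining formulae. A non-iterative formula is then true under a valuation iff the corresponding substitution instance belongs to $w$. This gives Condition 1. Condition 2 holds because $\psi$ defines $f^{-1}|\psi|$. ∎

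Different worlds may use different morphisms. This freedom lets us do without filtration.

## 3 Finite models over transitive logics

Write $R^=[w]=R[w]\cup\{w\}$, and call $D\subseteq W$ *cofinal* if it meets every $R^=[w]$. The general frames of a *cofinal subframe logic* $L\supseteq\mathsf{K4}$ are closed under restriction to admissible cofinal subsets [2,18]. This is the only property of these logics that we use. Examples are K4, KD4, S4, S4.1, S4.2, S4.3, K45, KD45, KB4, S5, GL and Grz.

**Lemma 3 (Selection).** *Let $(W,R)$ be the canonical frame, with $L\supseteq\mathsf{K4}$. There are a definable cofinal set $D$, a Kripke frame $(H,R_H)$ with $|H|\le(|T|+1)^{|T|+2}$, and a surjection $f:D\to H$ such that:*

*(a) the fibres of $f$ are definable, and $\tau$ is constant on each of them;*

*(b) $f[R[w]\cap D]=R_H[f(w)]$ for $w\in D$;*

*(c) $\tau[R[w]\cap D]=\tau[R[w]]$ for $w\in D$, and $\tau[D]=\tau[W]$.*

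*Proof.* The relation $R$ is transitive. We define sets $\emptyset=D_0\subseteq D_1\subseteq\cdots$ and extend $f$ to each in turn. Given $f$ on $D_j$, let
$$U_j=\{w:\tau(w)\notin\tau[R^=[w]\cap D_j]\}.$$
These sets decrease, and $U_j\cap D_j=\emptyset$. For $w\in U_j$ put
$$d(w)=f[R[w]\cap D_j],\qquad e(w)=\tau[R[w]\cap U_j].$$
Both sets can only shrink along $R$. Let $Z_j$ consist of the $w\in U_j$ such that either

- $e(w)=\emptyset$, or
- $\tau(w)\in e(w)$, and $(d(v),e(v))=(d(w),e(w))$ for all $v\in R[w]\cap U_j$.

Put $D_{j+1}=D_j\cup Z_j$ and $f(w)=(j,\tau(w),d(w),e(w))$ for $w\in Z_j$. We call $j$ the *level* of $f(w)$. By induction, $f[D_j]$ is finite, and all these sets and fibres are definable. Let $D=\bigcup_jD_j$.

*Successors of selected worlds.* Let $w\in Z_j$ and $v\in R[w]\cap U_j$. Then $\tau(v)\in e(w)=e(v)$, and transitivity gives $v\in Z_j$. So no successor of $w$ lies in $U_{j+1}$, and hence none lies in a later $Z_i$. This proves the first part of (c), and it shows that
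$$f[R[w]\cap D]=d(w)\cup\{(j,t,d(w),e(w)):t\in e(w)\}.\tag{1}$$
The right side depends only on $f(w)$. It therefore defines a relation $R_G$ on $G=f[D]$ for which (b) holds.

*For $w\in U_j$, the set $R^=[w]$ meets $Z_j$.* Choose $v\in R^=[w]\cap U_j$ with $|d(v)|+|e(v)|$ minimal. If $e(v)=\emptyset$, then $v\in Z_j$. Otherwise $(d,e)$ is constant on $R^=[v]\cap U_j$, and every element of the non-empty set $R[v]\cap U_j$ lies in $Z_j$. In particular, $Z_0$ is cofinal.

*Termination.* If $U_j\ne\emptyset$, the preceding paragraph yields a chain $z_jRz_{j-1}R\cdots Rz_0$ with $z_i\in Z_i$. Its types are distinct, since $z_i\in U_i$ and $z_{i-1},\dots,z_0\in R[z_i]\cap D_i$. Hence $U_{|T|}=\emptyset$. This proves the second part of (c), and shows that all levels are below $|T|$.

*Pruning.* For $g\in G$, choose one *witness* in $R_G[g]$ for each type occurring there, in a way that depends only on the set $R_G[g]$. Let $H$ be the closure under witnesses of the points of level $0$ together with one point of each realised type.

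There are at most $|T|2^{|T|}$ points of level $0$, and their witnesses have level $0$. By (1), a witness of $g$ either has a lower level or has the same successors, and so the same witnesses, as $g$. Thus the closure of a point of level $j$ has at most $(|T|+1)^{j+1}$ elements. This gives the bound on $|H|$.

Restrict $R_G$ to $H$ and $f$ to $f^{-1}H$. Conditions (a)–(c) persist, and the new domain contains $Z_0$. ∎

Write $\exp_3(n)=2^{2^{2^n}}$. The class N3EXPTIME is nondeterministic time $\exp_3(n^{O(1)})$.

**Theorem 1.** *Let $L\supseteq\mathsf{K4}$ be a cofinal subframe logic and $A$ any set of non-iterative axioms. If $\Gamma\nvdash_{L\oplus A}\varphi$, then there is a countermodel with at most $(2^m+1)^{2^m+2}$ worlds, where $m=|\Sigma|$. If $L$ is finitely axiomatisable and $A$ is finite, then consequence is in coN3EXPTIME, even when $A$ is part of the input.*

*Proof.* Apply Lemma 3, and give each point of $H$ the type of its fibre. The frame $(H,R_H)$ is a p-morphic image, with admissible fibres, of an admissible cofinal subframe of the canonical general frame. Hence it validates $L$.

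Fix $g\in H$ and $w\in f^{-1}(g)$. Extend $f$ to $f_g:W\to H$ by sending all worlds of type $t$ outside $D$ to a single point of type $t$. Choose this point in $R_H[g]$ whenever possible. By (b) and (c), $f_g$ exists and $f_g[R[w]]=R_H[g]$. So $f_g$ is a morphism from the star of $w$ to the star of $g$, with definable fibres. The star of $g$ is good by Lemma 2(b), and Lemma 1 gives the countermodel.

For the complexity bound, guess a model with $h$ worlds within the stated bound, interpreting only the operators in the input. If the input has length $n$, then writing down the model and checking the axioms under all valuations takes time $2^{O(nh)}$. This is triply exponential in $n$. ∎

## 4 Non-iterative axioms and counting

We now drop transitivity. Call $L$ *canonical* if the ultrafilter frame of every modal algebra validating $L$ also validates $L$. All Sahlqvist logics are canonical [2].

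A *counting formula* is built using $\wedge$ and $\vee$ from:

- formulae in the language of $\Box$;
- the constant $\mathsf{loop}$, which is true at $w$ iff $wRw$;
- expressions $\Diamond^{\le k}\chi$, with $\chi$ in the language of $\Box$, which are true at $w$ iff at most $k$ successors of $w$ satisfy $\chi$.

**Definition 3.** An instance of $\mathrm{Count}(L)$ consists of a counting formula $\gamma$ and a formula $\chi$ in the language of $\Box$. It is *solvable* if some model on a Kripke frame for $L$ makes $\gamma$ true everywhere and $\chi$ true somewhere.

Let $A_\#$ consist of the following axioms for new operators $\mathsf{Loop}$, $\mathsf{Max}$ and $\mathsf{Succ}$:
$$\mathsf{Loop}\to(\Box p\to p),\qquad\mathsf{Max}(\bot,p)\to\neg\Diamond p,$$
$$\mathsf{Succ}(c,c')\wedge\mathsf{Max}(c',p)\wedge\Diamond(p\wedge q)\to\mathsf{Max}(c,p\wedge\neg q).$$

**Theorem 2.** *Let $L$ be canonical. For finite $A$, every failure of consequence in $L\oplus A$ has a countermodel. Moreover, the following are equivalent:*

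1. *$\mathrm{Count}(L)$ is decidable;*
2. *$\Gamma\vdash_{L\oplus A}\varphi$ is decidable, with the finite set $A$ as part of the input;*
3. *consequence in $L\oplus A_\#$ is decidable.*

The difficulty is that $A$ might allow very many successors of some type without allowing arbitrarily many. We need a computable threshold beyond which this cannot happen. For the rest of the section $A$ is finite, and we disregard operators outside $A$ and $\Sigma$.

### 4.1 A computable threshold

Identify a number $m$ with $\{0,\dots,m-1\}$. A surjection $f$ from a well-ordered set onto $m$ is *rigid* if $\min f^{-1}(0)<\dots<\min f^{-1}(m-1)$. Rigid surjections are closed under composition. We use the following form of the Graham–Rothschild theorem [7].

> For all $M$ and $r$, every sufficiently large $\rho$ has the following property. Whenever the rigid surjections $\rho\to m$, for $1\le m\le M$, are coloured with $r$ colours, there is a rigid $g:\rho\to M$ such that the colour of $f\circ g$, for rigid $f:M\to m$, depends only on $m$.

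This follows by applying the usual statement, which concerns a single $m$, at most $M$ times. A suitable $\rho$ can be found by exhaustive search.

Given a star $\mathfrak s=(X,x,S,\tau)$, a set $J\subseteq T$ and a non-empty set $Y$, form $\mathfrak s[J,Y]$ by adding $J\times Y$ disjointly to both $X$ and $S$, with $\tau(t,y)=t$. Every surjection $Y\to Y'$ induces a morphism $\mathfrak s[J,Y]\to\mathfrak s[J,Y']$.

**Lemma 4.** *From $A$, $\Sigma$ and $n$ one can compute $\rho(n)>n$ with the following property. If $\mathfrak s$ has at most $n$ points and $\mathfrak s[J,\rho(n)]$ is good, then $\mathfrak s[J,Y]$ is good for every non-empty $Y$.*

*Proof.* Let $v\ge1$ bound the arities of the operators and the number of variables in an axiom, and put $M=2^{v|T|}$. The number of local structures on the stars $\mathfrak s[J,m]$ with $m\le M$ has a computable bound $r$. Choose $\rho(n)>n$ by the Graham–Rothschild theorem for $M$ and $r$.

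Take a local structure witnessing that $\mathfrak s[J,\rho(n)]$ is good. Colour each rigid $\rho(n)\to m$ by the image of this structure on $\mathfrak s[J,m]$. Let $g$ be homogeneous, and let $\nu^m$ be the common colour of the maps $f\circ g$ onto $m$. Each $\nu^m$ witnesses goodness. Furthermore,
$$\text{the image of }\nu^m\text{ under any rigid }m\to m'\text{ is }\nu^{m'},\tag{2}$$
as one sees by composing with a rigid map $M\to m$.

Well-order $Y$. A subset of $\mathfrak s[J,Y]$ is given by a subset of $X$ and $|J|$ subsets of $Y$. Hence a tuple of at most $v$ such subsets cuts $Y$ into at most $M$ classes. The tuple is therefore the preimage of a tuple in $\mathfrak s[J,m]$ under some rigid $f:Y\to m$ with $m\le M$. Put it into $\nu_O$ iff the latter tuple lies in $\nu^m_O$.

This does not depend on $f$. Indeed, the coarsest admissible choice of $f$ factors through every other choice by a rigid surjection, so (2) applies.

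The values of all variables of an axiom, and hence their Boolean combinations, are preimages under a single $f$. The axiom is thus true because it is true in $\nu^m$. The sets $|\psi|$ are preimages under $Y\to1$, which gives Condition 2. ∎

Define
$$N_0=0,\qquad N_{j+1}=\rho(|T|N_j+|T|+2),\qquad N=N_{|T|+1}+2.$$
For a star $\pi=(X,x,S,\tau)$, let $n_t$ be the number of points of type $t$ in $S$. Call $\pi$ a *pattern* if $|X\setminus S|\le|T|+1$ and $n_t\le N$ for all $t$. There are finitely many patterns up to isomorphism, and their goodness is decidable.

Take a variable $q_t$ for each type $t$. In a frame labelled by types, we make $q_t$ true exactly at the worlds of type $t$. For a pattern $\pi$ put
$$\gamma_\pi=q_{\tau(x)}\wedge\lambda\wedge\bigwedge_{n_t>0}\Diamond q_t\wedge\bigwedge_{n_t<N}\Diamond^{\le n_t}q_t,$$
where $\lambda$ is $\mathsf{loop}$ if $x\in S$, and $\top$ otherwise.

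**Lemma 5.** *Let $\pi$ be a good pattern. Suppose that $w$ satisfies $\gamma_\pi$ in a labelled frame that realises all types of $\pi$. Then the star of $w$ is good.*

*Proof.* Let $m_t$ count the points of type $t$ in $S\setminus\{x\}$. One of the $|T|+1$ intervals $(N_j,N_{j+1}]$, for $j\le|T|$, contains no $m_t$. For this $j$, put $J=\{t:m_t>N_{j+1}\}$. Note that $n_t<N$ for $t\notin J$.

Obtain $\mathfrak s$ by deleting from $\pi$ the points of $S\setminus\{x\}$ with types in $J$. Then $\mathfrak s$ has at most $|T|N_j+|T|+2$ points, and $\pi$ has a morphism onto $\mathfrak s[J,N_{j+1}]$. By Lemmas 2(a) and 4, $\mathfrak s[J,W]$ is good.

We map this star to the star of $w$. Send $x$ to $w$.

- For $t\in J$, map $\{t\}\times W$ onto the non-empty set of successors of $w$ of type $t$.
- For $t\notin J$, map the $n_t$ points of type $t$ in $S$ onto the successors of that type. There are at most $n_t$ of these, and at least one if $n_t>0$. If $x\in S$, then $wRw$, so this is compatible with $x\mapsto w$.
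- Send each remaining point to any world of its type.

This is a morphism, so Lemma 2(a) applies. ∎

**Lemma 6.** *Every canonical world $w$ satisfies $\gamma_\pi$ for some good pattern $\pi$ whose types are exactly those realised in the canonical frame.*

*Proof.* For each type, choose $N$ successors of $w$ of that type, or all of them if there are fewer. Include $w$ among them if $wRw$. Call the resulting set $S$. Obtain $X$ by adding $w$ and one world of every realised type not yet represented. Then $S=X\cap R[w]$, the star $\pi=(X,w,S,\tau)$ is a pattern, and $w$ satisfies $\gamma_\pi$.

For $y\in X$, choose pairwise disjoint definable sets $C_y\ni y$ consisting of worlds of type $\tau(y)$. If $y\notin S$, some formula $\theta$ has $\Box\theta\in w$ and $\theta\notin y$, so we can make $C_y$ disjoint from $R[w]$.

Send $C_y$ to $y$. Send all remaining worlds of type $t$ to one point of that type, chosen in $S$ whenever possible. This is a morphism from the star of $w$ to $\pi$ with definable fibres. Apply Lemma 2(b). ∎

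### 4.2 Completeness and decidability

*Proof of Theorem 2.* For $T_0\subseteq T$, let $\gamma(T_0)$ say that exactly one $q_t$ holds, and that $\gamma_\pi$ holds for some good pattern $\pi$ whose set of types is $T_0$. This is a computable counting formula. Consider the following condition:

> $(*)$ There is $T_0\subseteq T$ such that all its members contain $\Gamma$, some member omits $\varphi$, and $(\gamma(T_0),q_t)$ is solvable for every $t\in T_0$.

If $\Gamma\nvdash\varphi$, then $(*)$ holds by Lemma 6, since the canonical frame validates $L$. If $(*)$ holds, take the disjoint union of solutions for all $t\in T_0$. Its frame validates $L$ and realises exactly the types in $T_0$. Lemmas 5 and 1 turn it into a countermodel, so $\Gamma\nvdash\varphi$. This proves completeness and $1\Rightarrow2$. The implication $2\Rightarrow3$ is immediate.

For $3\Rightarrow1$, let $(\gamma,\chi)$ be an instance with numerical bounds at most $k$. Put $c_0=\bot$ and take fresh variables $c_1,\dots,c_k$. In $\gamma$, replace $\mathsf{loop}$ by $\mathsf{Loop}$ and each $\Diamond^{\le j}\psi$ by $\mathsf{Max}(c_j,\psi)$. Let $\Gamma$ consist of the result and the formulae $\mathsf{Succ}(c_j,c_{j+1})$ for $j<k$. We show that the instance is solvable iff $\Gamma\nvdash_{L\oplus A_\#}\neg\chi$.

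Given a solution, take enough disjoint copies to interpret $c_0,\dots,c_k$ by distinct sets $C_0=\emptyset,C_1,\dots,C_k$. Let $\mathsf{Succ}$ hold exactly of the pairs $(C_j,C_{j+1})$. At $w$, let $\mathsf{Loop}$ hold iff $wRw$, and let $\mathsf{Max}$ hold exactly of the pairs $(C_j,Y)$ with $|R[w]\cap Y|\le j$. This is a countermodel.

Conversely, if $\Gamma\nvdash\neg\chi$, completeness provides a countermodel. There $\mathsf{Loop}$ implies $wRw$. Induction on $j$, with singletons as values of $q$, shows that $\mathsf{Max}(c_j,\psi)$ implies $\Diamond^{\le j}\psi$. All the replaced occurrences are positive, so $\gamma$ holds everywhere. ∎

**Corollary 1.** *Let $L$ be one of the fifteen logics axiomatised over K by a subset of D, T, B, 4, 5. Then consequence in $L\oplus A$ is decidable, uniformly in the finite set $A$.*

*Proof.* The transitive logics are covered by Theorem 1. The others are canonical, and we reduce $\mathrm{Count}(L)$ to two-variable logic with counting, which is decidable [6].

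Counting formulae, seriality, reflexivity and symmetry are all expressible with two variables. For K5 and KD5 it suffices to consider point-generated frames. Such a Euclidean frame has a subset $Q$ on which $R$ is total and in which every edge ends [8, Lemma 2]. This condition needs only two variables and implies the Euclidean property. ∎

*Remark 1.* Finite models would not suffice for Corollary 1. Over KB, colour the worlds by $\mathbb Z_3$. Require every world of colour $i$ to have at most one successor of colour $i-1$, and to have both a $p$-successor and a $\neg p$-successor of colour $i+1$. The infinite binary tree with symmetric edges is a solution. In a finite solution, each colour class would be at least twice as large as the preceding one, which is impossible.

## 5 Complexity and proof theory

**Theorem 3.** *There is a finite set $A_*$ of non-iterative axioms, including those of bMDL, such that theoremhood in $L\oplus A_*$ is coN3EXPTIME-hard whenever $\mathsf{K4}\subseteq L\subseteq\mathsf{Grz}$. In particular, $\mathsf{S4}\oplus A_*$ is coN3EXPTIME-complete.*

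By [1, Theorem 6.1.2] and padding, there is a fixed finite tiling system for which the following problem is N3EXPTIME-hard. Given tiles $t_0,\dots,t_{n-1}$, can the torus of side $\exp_3(n)$ be tiled with first row beginning $t_0,\dots,t_{n-1}$?

We use transitivity to force $2^{2^n}$ worlds. We then make the root number these worlds, so that their subsets can serve as coordinates on the torus.

### 5.1 Forcing many worlds

The first two axioms of $A_*$ are
$$\mathsf{See}(\bot,x)\leftrightarrow\Diamond x,\qquad\mathsf{Link}(c,c',z)\to\bigl(\mathsf{See}(c,x)\leftrightarrow\mathsf{See}(c',x\wedge z)\bigr).\tag{3}$$

Put $k=2^n$. Variables $i_1,\dots,i_n$ give each world an *index* $\iota<k$ in binary. Let $i_j^+$ be a Boolean formula for the $j$-th digit of $\iota+1$ modulo $k$. Take variables $c_j,c'_j$ for $j<n$, and put $c_n=c'_n=\bot$. Let $\Delta$ be the conjunction, for $1\le j\le n$, of
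$$i_j\to\mathsf{Link}(c_{j-1},c_j,i_j),\qquad\neg i_j\to\mathsf{Link}(c_{j-1},c_j,\neg i_j),$$
$$i_j^+\to\mathsf{Link}(c'_{j-1},c'_j,i_j),\qquad\neg i_j^+\to\mathsf{Link}(c'_{j-1},c'_j,\neg i_j).$$

Write $\langle=\rangle\chi$ for $\mathsf{See}(c_0,\chi)$ and $\langle+\rangle\chi$ for $\mathsf{See}(c'_0,\chi)$. By (3), at a world satisfying $\Delta$ these say that $\chi$ holds at some successor with the same index, respectively the next index.

Take further variables $p_1,p_2,v,e,b$, and put $p_3=v\wedge(\iota=k-1)$. Let $G_n$ be the conjunction of $\Box\Delta$ and the following formulae, where $B$ ranges over $b$ and $\neg b$:

1. $\Diamond(p_1\wedge\iota=j)$ for $j<n$;
2. $\Diamond(p_2\wedge\iota=0)$ and $\Box(p_2\wedge\iota\ne k-1\to\langle+\rangle p_2)$;
3. $\Diamond(v\wedge\iota=0\wedge B)$ and $\Box(v\wedge\iota\ne k-1\to\langle+\rangle(v\wedge B))$;
4. $\Box(v\wedge B\to\neg\langle=\rangle(e\wedge\neg B))$;
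5. $\Box(p_3\to\Diamond(e\wedge\iota=0))$ and $\Box(e\wedge\iota\ne k-1\to\langle+\rangle e)$.

The size of $G_n$ is polynomial in $n$. Put $\ell_0=n$ and $\ell_{h+1}=2^{\ell_h}$.

**Lemma 7.** *(a) In a transitive frame validating (3), a world satisfying $G_n$ has at least $\ell_{h-1}$ successors satisfying $p_h$, for $h=1,2,3$.*

*(b) $G_n$ holds at the root of a finite partial order validating (3) in which exactly $\ell_{h-1}$ worlds satisfy $p_h$, for $h=1,2,3$.*

*Proof.* (a) Items 1 and 2 settle $h=1,2$. For $\beta\in\{0,1\}^k$, item 3 gives a chain $w_0R\cdots Rw_{k-1}$ of $v$-worlds in which $w_i$ has index $i$ and $b$-value $\beta_i$. By item 5, $w_{k-1}$ sees an $e$-world of every index $i$. Every such world is also seen by $w_i$, so it has $b$-value $\beta_i$ by item 4. Thus $w_{k-1}$ determines $\beta$, and there are at least $2^k=\ell_2$ such worlds.

(b) Above a root place the following worlds:

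- $n$ incomparable $p_1$-worlds, with indices $0,\dots,n-1$;
- a chain of $p_2$-worlds, with indices $0,\dots,k-1$;
- as $v$-worlds, the non-empty binary strings $\sigma$ of length at most $k$, ordered by prefix, with index $|\sigma|-1$ and with the last digit as $b$-value;
- as $e$-worlds, the pairs $(\beta,i)$ with $\beta\in\{0,1\}^k$ and $i<k$, with index $i$ and $b$-value $\beta_i$.

Put $\sigma\le(\beta,i)$ if $\sigma$ is a prefix of $\beta$, and $(\beta,i)\le(\beta,i')$ if $i\le i'$. The variables $p_1,p_2,v,e$ are false elsewhere.

Interpret the $c_j,c'_j$ with $j<n$ by distinct non-empty sets. At $w$, let $\mathsf{Link}$ hold exactly of the triples demanded by $\Delta$. Write those for the unprimed variables as $(c_{j-1},c_j,z_j)$. Let $\mathsf{See}(c_j,Y)$ hold iff $R[w]$ meets $Y\cap z_{j+1}\cap\dots\cap z_n$, and treat the primed variables likewise. For all other first arguments, let $\mathsf{See}(C,Y)$ hold iff $R[w]$ meets $Y$. Then (3) is valid, $\Delta$ holds everywhere, and items 1–5 hold at the root. ∎

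### 5.2 Numbering sets of worlds

For $h=0,\dots,3$ take operators $\mathsf{First}_h$, $\mathsf{Next}_h$ and $\mathsf{Last}_h$. The following notions refer to a fixed world.

An *$h$-chain* of length $\ell$ is a sequence of sets $C_0,\dots,C_{\ell-1}$ with $\mathsf{First}_h(C_0)$, $\mathsf{Last}_h(C_{\ell-1})$, and $\mathsf{Next}_h(C_i,C_{i+1})$ for all $i<\ell-1$.

An *$h$-ranking* of length $\ell$ is a surjection $r:\mathcal P(W)\to\ell$ such that $\mathsf{First}_h(Y)$, $\mathsf{Last}_h(Y)$ and $\mathsf{Next}_h(Y,Y')$ are equivalent to $r(Y)=0$, $r(Y)=\ell-1$ and $r(Y')=r(Y)+1$, respectively. Choosing one set of each rank gives a chain.

Fix a deterministic finite automaton over $\{0,1\}^2$, with initial state $s_0$ and transition function $\delta$. It reads two $\ell$-digit binary numbers $i,j$, least significant digit first. Its final state determines whether $i=0$, whether $i=2^\ell-1$, and whether $j=i+1$. One such automaton works for all $\ell$. For a state $s$, let $\mathrm{out}_s(x,y)$ be the conjunction of $\mathsf{First}_h(x)$, $\mathsf{Last}_h(x)$ and $\mathsf{Next}_h(x,y)$, each negated if the corresponding answer in $s$ is negative.

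For $h=1,2,3$, add to $A_*$ the axioms below, each prefixed by "$\mathsf{on}\to$" for a nullary operator $\mathsf{on}$. The displayed $\mathsf{First}$, $\mathsf{Next}$ and $\mathsf{Last}$ have subscript $h-1$. The operators $\mathsf{In}$, $\mathsf{Pts}$, $\mathsf{Hit}$ and $\mathsf{Run}_s$ are new for each $h$.
$$\mathsf{In}(c,\neg x)\leftrightarrow\neg\mathsf{In}(c,x),\qquad\mathsf{In}(c,x\wedge y)\leftrightarrow\mathsf{In}(c,x)\wedge\mathsf{In}(c,y);\tag{4}$$
$$\begin{gathered}\mathsf{Pts}(p)\wedge\Diamond(p\wedge x)\wedge\mathsf{First}(c)\to\mathsf{Hit}(c,x),\\ \mathsf{Hit}(c,x)\wedge\mathsf{Next}(c,c')\to\mathsf{In}(c,x)\vee\mathsf{Hit}(c',x),\\ \mathsf{Hit}(c,x)\wedge\mathsf{Last}(c)\to\mathsf{In}(c,x);\end{gathered}\tag{5}$$
$$\begin{gathered}\mathsf{First}(c)\to\mathsf{Run}_{s_0}(c,x,y),\\ \mathsf{Run}_s(c,x,y)\wedge\mathrm{read}_\alpha\wedge\mathsf{Next}(c,c')\to\mathsf{Run}_{\delta(s,\alpha)}(c',x,y),\\ \mathsf{Run}_s(c,x,y)\wedge\mathrm{read}_\alpha\wedge\mathsf{Last}(c)\to\mathrm{out}_{\delta(s,\alpha)}(x,y).\end{gathered}\tag{6}$$
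Here $s$ ranges over states and $\alpha$ over $\{0,1\}^2$. The formula $\mathrm{read}_\alpha$ says that $\mathsf{In}(c,x)$ and $\mathsf{In}(c,y)$ have the pair of truth values $\alpha$.

**Lemma 8.** *Let $w$ be a world of a finite frame at which $\mathsf{on}$ holds, and let $P\subseteq W$.*

*(a) Suppose that (4)–(6) hold at $w$ under all valuations, and that there is an $(h-1)$-chain of length $\ell$. If $\mathsf{Pts}_h(P)$ holds and $|P\cap R[w]|\ge\ell$, then there is an $h$-ranking of length $2^\ell$.*

*(b) Suppose that there is an $(h-1)$-ranking of length $\ell$ and $|P|=\ell$. Then the operators of level $h$ can be interpreted at $w$ so that (4)–(6) hold under all valuations, $\mathsf{Pts}_h(P)$ holds, and there is an $h$-ranking of length $2^\ell$.*

*Proof.* (a) Let $C_0,\dots,C_{\ell-1}$ be the chain. By (4), $\mathsf{In}(C_i,\cdot)$ is an ultrafilter on the finite set $W$, so it is principal at some world $u_i$. Applying (5) to singletons shows that every element of $P\cap R[w]$ is among the $u_i$. Hence the $u_i$ are distinct, and
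$$r(Y)=\sum_{i:\,u_i\in Y}2^i\tag{7}$$
maps $\mathcal P(W)$ onto $2^\ell$. For any $Y$ and $Y'$, the axioms (6) follow the run of the automaton on $r(Y),r(Y')$ along the chain, and enforce its answers. So $r$ is an $h$-ranking.

(b) Let $r_0$ be the given ranking. Enumerate $P$ as $u_0,\dots,u_{\ell-1}$ and define $r$ by (7). Interpret $\mathsf{First}_h$, $\mathsf{Next}_h$ and $\mathsf{Last}_h$ according to $r$, and let $\mathsf{Pts}_h$ hold only of $P$. Finally, put:

- $\mathsf{In}(C,Y)$ iff $u_{r_0(C)}\in Y$;
- $\mathsf{Hit}(C,Y)$ iff $u_i\in Y$ for some $i\ge r_0(C)$;
- $\mathsf{Run}_s(C,Y,Y')$ iff the automaton is in state $s$ after reading the first $r_0(C)$ digits of $r(Y),r(Y')$.

The axioms follow directly from these definitions. ∎

*Proof of Theorem 3.* Take a binary operator $\mathsf{Tile}_t$ for each tile $t$, and abbreviate $\mathsf{Next}_3(x,x')\vee(\mathsf{Last}_3(x)\wedge\mathsf{First}_3(x'))$ by $x\prec x'$. Add the following axioms, again prefixed by "$\mathsf{on}\to$":

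- $\bigvee_t\mathsf{Tile}_t(x,y)$;
- $x\prec x'\to\neg(\mathsf{Tile}_t(x,y)\wedge\mathsf{Tile}_{t'}(x',y))$, whenever $t,t'$ do not match horizontally;
- $y\prec y'\to\neg(\mathsf{Tile}_t(x,y)\wedge\mathsf{Tile}_{t'}(x,y'))$, whenever $t,t'$ do not match vertically.

Together with the axioms of bMDL, this completes $A_*$. It does not depend on the input.

Given $t_0,\dots,t_{n-1}$, take fresh variables $a_j,d_j$ for $j<n$. Let $\Phi$ be the conjunction of $G_n$, $\mathsf{on}$, and

- $\mathsf{Pts}_h(p_h)$ for $h=1,2,3$;
- $\mathsf{First}_0(a_0)$, $\mathsf{Last}_0(a_{n-1})$, and $\mathsf{Next}_0(a_j,a_{j+1})$ for $j<n-1$;
- $\mathsf{First}_3(d_0)$, and $\mathsf{Next}_3(d_j,d_{j+1})$ for $j<n-1$;
- $\mathsf{Tile}_{t_j}(d_j,d_0)$ for $j<n$.

The formula $\Phi$ is computable in polynomial time. We show that a tiling exists iff $\nvdash_{L\oplus A_*}\neg\Phi$.

Suppose that $\neg\Phi$ is not a theorem. Then it is not a theorem of $\mathsf{K4}\oplus A_*$ either. By Theorem 1, $\Phi$ holds at a world of a finite transitive frame validating $A_*$. The $a_j$ form a $0$-chain of length $n$. Lemma 7(a) and three applications of Lemma 8(a) give a $3$-ranking of length $\ell_3=\exp_3(n)$, in which $d_j$ has rank $j$.

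Choose a set $Y_i$ of each rank $i$, using the truth set of $d_i$ for $i<n$. At position $(i,j)$ place a tile $t$ with $\mathsf{Tile}_t(Y_i,Y_j)$, taking the prescribed tiles in the first row. The axioms make this a tiling of the torus.

Conversely, suppose that a tiling exists. Take the model of Lemma 7(b), and make $\mathsf{on}$ true only at its root. Make $\mathcal O$ false everywhere, which validates the axioms of bMDL. At the root, interpret level $0$ by any surjection $\mathcal P(W)\to n$, and interpret $a_j$ by a set of rank $j$.

Apply Lemma 8(b) three times, with $P$ the truth set of $p_h$, to obtain a $3$-ranking $r$. Interpret $d_j$ by a set of rank $j$. Let $\mathsf{Tile}_t(Y,Y')$ hold iff position $(r(Y),r(Y'))$ carries $t$. Then $A_*$ is valid and $\Phi$ holds at the root. A finite partial order validates Grz and hence $L$, so $\neg\Phi$ is not a theorem.

The upper bound for S4 is Theorem 1. ∎

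**Corollary 2.** *The logic $\mathsf{S4}\oplus A_*$ has no sound and complete sequent calculus with both of the following properties:*

1. *every theorem $\varphi$ has a derivation using only set-based sequents of subformulae of $\varphi$;*
2. *whether one such sequent follows in one step from a given set of them is decidable in time doubly exponential in the length of $\varphi$.*

*Proof.* There are only exponentially many such sequents. Saturating under the rules would decide the logic in 2EXPTIME, contradicting Theorem 3 and the time hierarchy theorem. ∎

The calculus for bMDL in [3] has both properties. Thus no automation of its construction can deliver calculi of this kind for all non-iterative axioms.

## 6 Applications to Mīmāṃsā reasoning

Suppose that finitely many further *nyāyas* are formalised without nesting. They may introduce prohibitions, permissions, or separate operators for different authorities. They may also relate these to necessity in any non-iterative way, as in $\mathcal O(p/q)\to\Diamond p$.

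**Corollary 3.** *For extensions of bMDL by finitely many non-iterative axioms, the following problems are decidable, with the axioms as part of the input:*

1. *outer consistency of a finite corpus $\Gamma$;*
2. *existence of a model of $\Gamma$ with a world that fulfils given prescriptions $\mathcal O(\varphi_i/\theta_i)$, $i\le n$, in the sense that all $\theta_i\to\varphi_i$ hold there;*
3. *inclusion between two such logics.*

*In the first two cases, a positive answer is witnessed by a computable finite model.*

*Proof.* Apply Theorem 1 to $\Gamma\vdash\bot$, to $\Gamma\vdash\neg\bigwedge_i(\theta_i\to\varphi_i)$, and to the derivability of each axiom of one logic in the other. ∎

The second problem asks for what [3] calls a Vedic state. The third compares the systems of different authors, another task proposed there.

Temporal operators, also proposed in [3], need more care: a second transitive modality already destroys the general result. The proof adapts the grid encodings for description logics with two transitive roles in [9].

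**Proposition 1.** *There is a finite non-iterative extension of S4 in which outer consistency becomes undecidable after adding the single axiom $\Box_2p\to\Box_2\Box_2p$.*

*Proof.* Write $\Box_1$ for $\Box$. Take non-iterative axioms making $\Box_0$ and $\Box_2$ normal, and for $i=1,2$ add
$$\mathsf C_i\to(\Box_ip\to\Box_0p),\qquad\mathsf{One}_i(p)\wedge\Diamond_i(p\wedge q)\to\Box_i(p\to q).$$
With the additional axiom, $R_1$ and $R_2$ are transitive in the canonical model. There $\mathsf C_i$ implies $R_0[w]\subseteq R_i[w]$, and $\mathsf{One}_i(\chi)$ allows at most one $R_i$-successor satisfying $\chi$.

Given a tiling system, let $\Gamma$ say that every world has exactly one tile and exactly one colour $(x,y)\in\mathbb Z_4^2$, and that:

- it has $R_0$-successors of colours $(x+1,y)$ and $(x,y+1)$, and all such successors carry matching tiles;
- $\mathsf C_1$ holds if $x+y\in\{0,1,2\}$, and $\mathsf C_2$ holds if $x+y\in\{2,3,0\}$;
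- $\mathsf{One}_i$ holds of the colour $(x+1,y+1)$, where $i=1$ if $x+y\in\{0,1\}$ and $i=2$ otherwise.

If $\Gamma$ is consistent, then in the canonical model the paths "right, up" and "up, right" from any world both lie in the relevant $R_i$. They therefore end at the same world, and we obtain a tiling of $\mathbb N^2$.

Conversely, given a tiling, let $R_0$ be the grid relation, and let $\mathsf C_i$ hold exactly where required. Let $R_i$ be the reflexive transitive closure of the grid edges leaving $\mathsf C_i$-worlds, and let $\mathsf{One}_i(Y)$ mean $|R_i[w]\cap Y|\le1$. Paths of such edges have length at most three, so $\Gamma$ holds everywhere. Tiling $\mathbb N^2$ is undecidable [1]. ∎

## 7 Conclusions and Future Work

The decidability and finite model property of bMDL depend only on the shape of its axioms. Both survive the addition of any finite set of non-iterative principles, at a worst-case cost that we have determined. Over any canonical unimodal base, the corresponding question for global consequence is equivalent to one counting problem.

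Three directions remain open here. (i) The logic of Theorem 3 uses many operators, some of them ternary, and we do not know the worst case in the language of bMDL itself. (ii) Corollary 2 leaves room for a criterion identifying the axioms that do admit efficient cut-free calculi. (iii) In view of Proposition 1, temporal extensions call for conditions on how two iterative modalities may interact.
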